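# Removing Spatial Non-Stationarity from Federated Reinforcement Learning without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Reinforcement Learning (FRL), agents that face the same environment still drift apart between synchronizations, and so collect data from different distributions. We ask how much interaction prevents this drift when the agents share a random seed and never communicate. The answer is governed by the *instability index* $k$, the largest number of directions in which the objective has non-negligible negative curvature. We give an algorithm, `VSPO`, that keeps the agents' trajectory distributions close throughout training and reaches an $\epsilon$-stationary policy with $\tilde O(k\epsilon^{-5})$ episodes per agent. The dimension enters only through logarithms. We also prove that $\Omega(k/\log k)$ episodes are necessary for every algorithm, even if only the final trajectory distributions must be close. It follows that the cost is polynomial in $1/\epsilon$ for log-linear policies in arbitrary environments, and can be $\exp(\Omega(\epsilon^{-1/2}))$ for general smooth policies.

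## I. Introduction

FRL lets several agents learn a policy together while their trajectories stay local. Yue, Hua, Chen and Ren [1] identify its central difficulty as the *spatio-temporal non-stationarity* of the data. Each agent samples from its own current policy, so the data distribution varies over time and across agents. Their algorithm, `MFPO`, controls the variation across agents by synchronizing often. Its analysis needs $\alpha KL=O(1)$, where $\alpha$ is the stepsize, $K$ the number of local steps and $L$ the smoothness constant. This leads to $\tilde O(\epsilon^{-1})$ communication rounds.

However, the agents in [1] all face the same environment and start from the same policy. They differ only through sampling noise, which the optimizer amplifies. This raises a question: *is the spatial non-stationarity intrinsic, or can extra interaction remove it without any communication?*

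The two direct remedies are expensive. One is to enlarge the batch. A single direction of negative curvature can multiply the gap between two agents by $(1+\alpha L)^K$, so this argument needs batches of size $e^{\Theta(1/\epsilon)}$ to cover a whole run. The other is to round every update with shared randomness until the agents agree exactly. That costs a factor polynomial in the number $d$ of parameters.

**Contributions.** We show that the price is set by the number $k$ of unstable directions. Our algorithm, *Virtual-Server Policy Optimization* (`VSPO`), lets nearby agents compute the same very noisy copy of their parameter from the shared seed. Each agent treats this copy as a server model and moves toward it, but only along the negative eigenspace of its own estimated Hessian. This cancels the amplification and admits noise in only $k$ directions. The eigenspace may rotate along the path, and the agents never have to agree on it. `VSPO` needs $\tilde O(k\epsilon^{-5})$ episodes, and a polynomial-time variant needs $\tilde O(k^2\epsilon^{-6})$. We then prove that the linear dependence on $k$ is optimal up to logarithms, on instances that satisfy all the assumptions of [1]. The power of $\epsilon$ is left open.

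## II. Related Work

`MFPO` builds on two-sided momentum [2], and sharper round complexities are known for agents with similar objectives [3]. Recent work on policy gradients weakens the assumptions behind variance reduction [4] or reuses trajectories [5]. These results concern finding one stationary policy. They do not keep isolated agents together.

Our question belongs to the study of replicability, which asks runs on independent data with a shared seed to return identical outputs [6], [7]. Exact agreement has a cost polynomial in the dimension, even for mean estimation [8]. Replicable RL algorithms find near-optimal policies in tabular [9], [10] or linear [11] environments, at a cost polynomial in the number of states or features.

The closest works relax exact agreement. Ahn et al. [12] give dimension-free bounds on the distance between two runs for *convex* objectives, where $k=0$. Hopkins, Impagliazzo and Ye [13] show that classifiers can be made to agree on most inputs with polynomial overhead, when the output may leave the hypothesis class. In private convex optimization, the trace of the Hessian can replace the dimension [14]. Our upper bound covers non-convex objectives and allows any number of large positive eigenvalues. We know of no earlier agreement bound in terms of the number of negative ones.

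Several ingredients are borrowed. The pull toward a server model is that of `FedProx` [15]. Acting only on unstable directions is an idea from the control of chaos [16] and from data assimilation [17]. Our two virtual servers use correlated sampling [18], [7] and modular rounding [19], [6]. The lower bound uses an invariant kernel on hyperbolic space [20] and adapts a hypercontractivity argument of Bogdanov and Mossel [21].

## III. Federated Reinforcement Learning without Communication

Consider an episodic Markov Decision Process (MDP) with horizon $H$ and arbitrary state and action spaces. A known policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ induces trajectory distributions $p_\theta$. Returns are scaled so that $r(\tau)\in[0,1]$, and the objective is
$$J(\theta)=-\mathbb E_{\tau\sim p_\theta}[r(\tau)]\in[-1,0].$$
With $\psi(\theta;\tau)=\sum_{h}\log\pi_\theta(a_h|s_h)$, the usual unbiased estimators of $\nabla J$ and $\nabla^2J$ are
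$$g=-r(\tau)\nabla\psi,\qquad Y=-r(\tau)\big(\nabla\psi\nabla\psi^{\mathsf T}+\nabla^2\psi\big).$$

The agents interact with independent copies of the MDP. They share an initial parameter $\theta_1$ and a random seed, and they exchange nothing afterwards. We count episodes per agent. Multiplying by $H$ gives the interaction complexity of [1].

## IV. VSPO: Virtual-Server Policy Optimization

Every agent alternates between two phases. For a symmetric matrix $B$, let $B_+$ be the result of setting its negative eigenvalues to zero.

***1) Local phase:*** At step $t$, the agent collects two independent batches of $D$ trajectories from $p_{\theta_t}$. It averages $g$ over the first to get $\hat g_t$, and $Y$ over the second to get $\hat Y_t$. For a threshold $\lambda>0$, it forms the correction matrix
$$A_t=(-\hat Y_t-2\lambda I)_+ .\tag{1}$$

***2) Virtual global phase:*** The seed supplies a fresh random map $Z_t:\mathbb R^d\to\mathbb R^d$, the same for all agents. The vector $Z_t(\theta)$ plays the role of the offset of $\theta$ from a server model. The update is
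$$\theta_{t+1}=\theta_t-\hat g_t-A_tZ_t(\theta_t).\tag{2}$$
We give two constructions of $Z$, each with a noise scale $\sigma$.

- *Gaussian server.* Draw a unit-intensity Poisson process of points $(w,u,s)\in\mathbb R^d\times\mathbb R_+\times\mathbb R_+$. Among the points whose $u$ is at most the $\mathcal N(\theta,\sigma^2I)$ density at $w$, take the one with the smallest $s$. Set $Z(\theta)=\theta-w$.
- *Sketched server.* Draw $\Pi\in\mathbb R^{b\times d}$ with i.i.d. $\mathcal N(0,1/b)$ entries, and $u$ uniform on $[-\sigma,\sigma)^b$. Set $Z(\theta)=\Pi^{\mathsf T}[(\Pi\theta+u)\bmod 2\sigma]$, with residues in $[-\sigma,\sigma)$.

> **Algorithm 1: `VSPO` (run by each agent)**
>
> 1. Read $\zeta\sim\mathrm{Unif}[\sqrt\epsilon/2,\,3\sqrt\epsilon/4]$ from the seed.
> 2. For $t=1,\dots,T$:
>    - Compute $\hat g_t$ and $\hat Y_t$.
>    - If $\|\hat g_t\|\le\zeta$, stop and output $\theta_t$.
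>    - Otherwise, update by (1) and (2).
> 3. If no step has stopped, output $\theta_T$.

For intuition, suppose two agents differ by $e$ and the Gaussian server gives them the same $w$. Their corrections then differ by about $Ae$, so the gap evolves under $I-\nabla^2J-A$, which is almost non-expansive. The point $w$ lies at distance about $\sigma\sqrt d$ from both agents, but only about $\sigma\sqrt k$ of that offset passes through $A$.

## V. Theoretical Analysis

### A. Notations and Assumptions

Matrix norms are operator norms unless marked. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\ln(d/(\epsilon\delta))$. As in [1], $\theta$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOSP) if $\|\nabla J(\theta)\|^2\le\epsilon$.

**Definition 1.** An output $\theta$ is *$\epsilon$-good* if it is an $\epsilon$-FOSP and $J(\theta)\le J(\theta_1)$. Two agents reach *$(\epsilon,\rho)$-consensus* if their outputs $\theta,\theta'$ are both $\epsilon$-good and $\mathrm{TV}(p_\theta,p_{\theta'})\le\rho$.

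The condition $J(\theta)\le J(\theta_1)$ prevents the agents from settling on a poor, flat region without learning anything. Our lower bound uses it.

**Definition 2.** The *instability index* $k(\lambda)$ is the maximum over $\theta$ of the number of eigenvalues of $\nabla^2J(\theta)$ below $-\lambda$.

**Assumption 1.** For all $s,a,\theta$, we have $\|\nabla\log\pi_\theta(a|s)\|\le\beta_1$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le\beta_2$. Moreover, $\nabla^2\log\pi_\theta(a|s)$ is $\beta_3$-Lipschitz in $\theta$.

The first two bounds are assumed in [1], and the third is additional. We do not need their bound on the variance of importance weights.

Let $\beta=\max\{\beta_1,\beta_2^{1/2},\beta_3^{1/3}\}$. We choose units for $\theta$ in which $2H\beta\le1$. Rescaling changes squared gradients and Hessians by the same factor, so the index $k(\epsilon/100)$ is unaffected. In general units, replace $\epsilon$ by $\epsilon/(2H\beta)^2$ in the episode counts. In our units,
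$$\|g\|\le1,\qquad\|Y\|\le1,\qquad \|\nabla^2J(\theta)-\nabla^2J(\theta')\|\le\|\theta-\theta'\|,\qquad\Big|\ln\frac{p_{\theta'}(\tau)}{p_\theta(\tau)}\Big|\le\|\theta-\theta'\|.\tag{3}$$
Indeed, the product rule gives the respective constants $H\beta_1$, $H^2\beta_1^2+H\beta_2$, $H^3\beta_1^3+3H^2\beta_1\beta_2+H\beta_3$ and $H\beta_1$.

### B. Main Results

Fix $\epsilon,\rho,\delta\in(0,1)$ and a known integer $k\ge\max\{1,k(\epsilon/100)\}$. Set
$$\lambda=\frac{\epsilon}{100},\quad T=\Big\lceil\frac{26}{\epsilon}\Big\rceil,\quad \Lambda=\ln\frac{100dT}{\delta},\quad\sigma=\frac{\sqrt\lambda}{\sqrt k+\sqrt{2\Lambda}},\quad b=\Big\lceil\frac{2k}{\lambda}\Big\rceil .$$
Let $\kappa=1$ for the Gaussian server and $\kappa=\sqrt b$ for the sketched server. For a large enough $C$, set
$$D=\Big\lceil C(1+\epsilon\Lambda)\Big(\frac{\kappa^2(k+\Lambda)}{\delta^2\epsilon^4}+\frac1{\delta\rho^2\epsilon^2}\Big)\Big\rceil.\tag{4}$$

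**Theorem 1.** *Under Assumption 1, any two agents running `VSPO` satisfy the following with probability at least $1-\delta$. They stop at the same step, and both outputs are $\epsilon$-good. At every step until then, $\|\theta_t-\theta'_t\|\le\min\{\rho,\lambda\}$ and*
$$e^{-\rho}\le p_{\theta_t'}(\tau)/p_{\theta_t}(\tau)\le e^{\rho}\quad\text{for all }\tau .$$
*In particular, they reach $(\epsilon,\rho)$-consensus. With the Gaussian server, each uses*
$$\tilde O\Big(\frac{k}{\delta^2\epsilon^5}+\frac1{\delta\rho^2\epsilon^3}\Big)$$
*episodes. With the sketched server, the first term becomes $k^2/(\delta^2\epsilon^6)$ and the algorithm runs in polynomial time.*

**Theorem 2.** *For all integers $d\ge k\ge C$, there are a policy class on $\mathbb R^d$, an initial parameter and a family of MDPs with $H=1$ and two actions such that:*

1. *Assumption 1 holds with $2H\beta\le1$, and all importance weights are at most $3$.*
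2. *The policy depends on only $k$ coordinates, so $k(\lambda)\le k$ for every $\lambda>0$.*
3. *Let $\epsilon\le c/\ln^2k$ and $\rho\le c$. For any two algorithms that share a seed and use at most $ck/\ln k$ episodes each, some MDP in the family makes the probability of $(\epsilon,\rho)$-consensus at most $0.01$.*

**Corollary 1.** *Fix small constants $\rho$ and $\delta$, and suppose Assumption 1 holds.*

1. *If $\log\pi_\theta(a|s)$ is concave in $\theta$, as for softmax policies with bounded linear features, then $\tilde O(\epsilon^{-6})$ episodes suffice for consensus in every MDP.*
2. *If the bound $\beta_2$ holds in the Schatten $q$-norm for a fixed $q\in[1,\infty)$, then $\tilde O(\epsilon^{-q-5})$ episodes suffice, and $\epsilon^{-q}/\mathrm{polylog}(1/\epsilon)$ can be necessary.*
3. *With the operator norm alone, $\exp(\Omega(\epsilon^{-1/2}))$ episodes can be necessary, even when $\ln d=O(\epsilon^{-1/2})$.*

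***Remarks.*** At $\epsilon=c/\ln^2k$, the two theorems match up to logarithmic factors. At that accuracy, one agent alone finds an $\epsilon$-good policy with $\mathrm{polylog}(k)$ episodes by minibatch policy gradient. The cost in Theorem 2 is therefore the cost of agreeing.

For $N$ agents, use $\delta/N$ and compare each agent with the first. Lemma 3 below and (3) then show that the average of their outputs is also an $\epsilon$-FOSP. Thus one-shot averaging is valid despite non-convexity.

Theorem 1 uses only (3), unbiasedness and the range of $J$. Its guarantees on the parameters apply to any stochastic objective with the first three bounds in (3) and range at most $1$.

### C. Detailed Proofs: Upper Bound

We first record what the two servers have in common.

**Lemma 1.** *Each server comes with a random matrix $S$ such that, for fixed $\theta$ and $e$:*

1. *$Z(\theta)$ is a mixture of laws $\mathcal N(0,s^2I)$ with $s\le\sigma$;*
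2. *$\Pr[Z(\theta+e)-Z(\theta)\ne Se]\le\kappa\|e\|/\sigma$;*
3. *$\mathbb E[Se]=e$ and $\mathrm{Cov}(Se)\preceq(\lambda/k)\|e\|^2I$.*

*Proof.* For the Gaussian server, take $S=I$. The selected pair $(w,u)$ is uniform under the graph of the density, so $w\sim\mathcal N(\theta,\sigma^2I)$. Let $f,f'$ be the densities for $\theta$ and $\theta+e$. The selections agree if the earliest point under $\max(f,f')$ also lies under $\min(f,f')$. This has probability $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. Pinsker's inequality gives $\mathrm{TV}\le\|e\|/(2\sigma)$.

For the sketched server, take $S=\Pi^{\mathsf T}\Pi$. Given $\Pi$, the residue $y$ is uniform on the cube, so it is independent of $\Pi$. Given $y$, we therefore have $Z(\theta)\sim\mathcal N(0,\|y\|^2I/b)$. The identity in item 2 fails only if some coordinate wraps around. This has probability at most $\mathbb E\|\Pi e\|_1/(2\sigma)\le\sqrt b\|e\|/\sigma$. Finally, $\mathrm{Cov}(Se)=(\|e\|^2I+ee^{\mathsf T})/b$. ∎

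Put $\nu=\sqrt{32\Lambda/D}$, so that $\nu\le\lambda$ by (4). Call $\hat Y_t$ *accurate* if $\|\hat Y_t-\nabla^2J(\theta_t)\|\le\nu$. The matrix Hoeffding inequality [22, Thm. 1.3] states that the average of $D$ independent, centered, symmetric $d\times d$ matrices of norm at most $2$ has norm above $\nu$ with probability at most $2de^{-D\nu^2/32}$. Hence
$$\Pr[\hat Y_t\text{ is not accurate}]\le\delta/(50T).\tag{5}$$

The next lemma shows that the correction is stable in Frobenius norm, with no spectral gap and no factor of $d$.

**Lemma 2.** *Let $\hat Y,\hat Y'$ be accurate at $\theta,\theta'$, and define $A,A'$ by (1). Then $A$ has rank at most $k$ and norm at most $1$, and the spectrum of $\hat Y+A$ lies in $[-2\lambda,1]$. Moreover,*
$$\|A-A'\|_F\le\sqrt{2k}\,(\|\theta-\theta'\|+2\nu).$$

*Proof.* By Weyl's inequality and $\nu\le\lambda$, at most $k$ eigenvalues of $\hat Y$ lie below $-2\lambda$. Adding $A$ raises exactly these to $-2\lambda$. Together with $\|\hat Y\|\le1$, this gives the first claims.

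The map $B\mapsto B_+$ is the Frobenius projection onto a convex cone, so it is firmly non-expansive. Since $A-A'$ has rank at most $2k$,
$$\|A-A'\|_F^2\le\langle A-A',\hat Y'-\hat Y\rangle\le\sqrt{2k}\,\|A-A'\|_F\,\|\hat Y'-\hat Y\|.$$
By (3), the last factor is at most $\|\theta-\theta'\|+2\nu$. ∎

From now on, we let the agents perform all $T$ updates. The resulting sequences are independent of $\zeta$, and the actual runs are obtained by stopping them. We next check that the correction does not harm descent.

**Lemma 3.** *With probability at least $1-\delta/10$, a given agent stops at some $t\le T$ with $\|\nabla J(\theta_t)\|\le7\sqrt\epsilon/8$ and $J(\theta_t)\le J(\theta_1)$.*

*Proof.* If $\hat Y_t$ is accurate, then $\|A_tZ_t(\theta_t)\|$ is at most the norm of the projection of $Z_t(\theta_t)$ onto the range of $A_t$. By Lemma 1 and Gaussian concentration, this exceeds $\sigma(\sqrt k+\sqrt{2\Lambda})=\sqrt\epsilon/10$ with probability at most $e^{-\Lambda}$. By Chebyshev's inequality, $\|\hat g_t-\nabla J(\theta_t)\|>\sqrt\epsilon/8$ has probability at most $64/(D\epsilon)$. By (4) and (5), both norms are at most $\sqrt\epsilon/8$ at all steps, except with probability $\delta/10$.

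On that event, a step that does not stop has $\|\nabla J(\theta_t)\|\ge3\sqrt\epsilon/8$. Since $J$ is $1$-smooth,
$$J(\theta_{t+1})-J(\theta_t)\le-\tfrac12\|\nabla J(\theta_t)\|^2+\tfrac12(\sqrt\epsilon/4)^2\le-\tfrac{5}{128}\epsilon .$$
As $5\epsilon T/128>1$, the agent must stop. When it does, $\|\nabla J(\theta_t)\|\le\zeta+\sqrt\epsilon/8\le 7\sqrt\epsilon/8$. ∎

We now bound the consensus error $e_t=\theta'_t-\theta_t$. Let $\bar\rho=\min\{\rho,\lambda\}$. Call step $t$ *regular* if

- (a) $\|e_t\|\le\bar\rho$;
- (b) both Hessian estimates are accurate;
- (c) $Z_t(\theta'_t)-Z_t(\theta_t)=S_te_t$.

Let $E_t$ be the event that all steps before $t$ are regular.

**Lemma 4.** *For all $t\le T$,*
$$\mathbb E\big[\|e_t\|^2\mathbf 1_{E_t}\big]\le a:=170\,T(2+11\epsilon\Lambda)/D.$$

*Proof.* Drop the index $t$. Let $\xi,\xi'$ be the errors of the two gradient estimates, let $z=Z(\theta)$, and let $\bar Y=\int_0^1\nabla^2J(\theta+se)\,ds$. If (c) holds, then (2) shows that $e_{t+1}$ equals
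$$\tilde e=(I-\bar Y-A')e-(\xi'-\xi)-A'(S-I)e-(A'-A)z .\tag{6}$$
Therefore $\|e_{t+1}\|^2\mathbf 1_{E_{t+1}}\le\|\tilde e\|^2\mathbf 1_{E_t\cap(a)\cap(b)}$.

Condition on the past and on the two current Hessian batches, and suppose that $E_t$, (a) and (b) hold. We do not condition on (c), so the server keeps its original law. The first term of (6) is now fixed. By Lemma 2 and (3),
$$\|I-\bar Y-A'\|\le\|I-\hat Y'-A'\|+\nu+\|e\|\le1+4\lambda .$$
The other three terms have mean zero, and $\xi'-\xi$ is independent of the last two. We have $\mathbb E\|\xi'-\xi\|^2\le2/D$. Lemmas 1 and 2, together with $k\sigma^2\le\lambda$, give
$$\mathbb E\|A'(S-I)e\|^2\le\frac\lambda k\|A'\|_F^2\|e\|^2\le\lambda\|e\|^2,$$
$$\mathbb E\|(A'-A)z\|^2\le\sigma^2\|A'-A\|_F^2\le4\lambda\|e\|^2+16\lambda\nu^2 .$$
Hence
$$\mathbb E\|\tilde e\|^2\le\big((1+4\lambda)^2+10\lambda\big)\|e\|^2+\frac2D+32\lambda\nu^2\le(1+19\lambda)\|e\|^2+\frac{2+11\epsilon\Lambda}{D}.$$
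Iterate from $e_1=0$, using $\lambda T\le0.27$ and $e^{19\cdot0.27}<170$. ∎

***Proof of Theorem 1.*** We bound the probability that $E_t$ holds and something goes wrong at step $t$. By Lemma 4, failure of (a) contributes at most $a/\bar\rho^2$. By (5), failure of (b) contributes at most $\delta/(25T)$. By Lemmas 1 and 4, failure of (c) contributes at most $\kappa\sqrt a/\sigma$.

The stopping tests disagree only if $\zeta$ lies between $\|\hat g_t\|$ and $\|\hat g'_t\|$. Since $\zeta$ is independent of the sequences, this contributes at most
$$\frac4{\sqrt\epsilon}\,\mathbb E\big[\|\hat g'_t-\hat g_t\|\mathbf 1_{E_t}\big]\le\frac4{\sqrt\epsilon}\Big(\sqrt a+\sqrt{2/D}\Big)\le\frac{\sqrt a}\sigma .$$
Summing over $t$ and applying Lemma 3 to both agents, the failure probability is at most
$$\frac{Ta}{\bar\rho^2}+\frac{2\kappa T\sqrt a}{\sigma}+\frac\delta{25}+\frac\delta5 .$$
Here $T=O(1/\epsilon)$, $\sigma^{-2}=O((k+\Lambda)/\epsilon)$ and $\bar\rho^{-2}\le\rho^{-2}+10^4\epsilon^{-2}$. So (4) makes each of the first two terms at most $\delta/4$.

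The bound on importance weights follows from (3), and it implies $\mathrm{TV}\le\rho$. Each agent uses at most $2DT$ episodes. With the sketched server, a step consists of averaging, matrix products and one eigendecomposition. ∎

### D. Detailed Proofs: Lower Bound

We build a problem in which every good policy contains a rough estimate $v$ of a hidden vector, and its behavior reveals $v$ to high precision. Consensus then forces two independently computed estimates to almost coincide. Hyperbolic space makes this possible, because it magnifies by a factor $Q$ along a path of length about $\ln Q$.

**Geometry.** Write $[x,x']=x_0x'_0-\langle\vec x,\vec x'\rangle$ on $\mathbb R\times\mathbb R^m$. Hyperbolic space is $\mathbb H=\{x:[x,x]=1,\ x_0>0\}$, with $\cosh\mathrm{dist}(x,x')=[x,x']$. Let $\mathcal B_R$ be the closed ball of radius $R$ around $o=(1,0)$. Put
$$v(x)=\vec x/x_0,\qquad\ell(x)=\ln x_0 .$$

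The tangent space at $x$ is $\{\xi:[x,\xi]=0\}$, with $\|\xi\|^2=-[\xi,\xi]$. We identify it isometrically with $\mathbb R^m$. The Klein chart at $x$ is
$$\phi_x(\xi)=\frac{x+\xi}{\sqrt{1-\|\xi\|^2}},\qquad\|\xi\|<1.$$
It does not shorten tangent vectors, and $\|\xi\|=\tanh\mathrm{dist}(x,\phi_x(\xi))$. For smooth $h:\mathbb H\to\mathbb R$, let $\|h\|_{C^3}$ be the supremum of $\|\mathrm D^i(h\circ\phi_x)(\xi)\|$ over all $x$, all $\|\xi\|\le1/2$ and $0\le i\le3$.

The next lemma transfers such functions to Euclidean space without losing their gradients.

**Lemma 5.** *Let $R\ge1$ and $k\ge CmR$. There are maps $P:\mathbb R^k\to\mathbb H$ and $\chi:\mathbb R^k\to[0,1]$, and a point $\theta_1$ with $P(\theta_1)=o$ and $\chi(\theta_1)=1$, with the following property. For every smooth $h$ supported in $\mathcal B_R$, the function $\mathcal Eh=\chi\cdot(h\circ P)$ is smooth, its derivatives of orders $0$ to $3$ are bounded by $C\|h\|_{C^3}$, and*
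$$\|\nabla\mathcal Eh(\theta)\|\ge c\,\chi(\theta)\,\|\nabla h(P(\theta))\| .$$

*Proof. Step 1: an embedding into Hilbert space.* Let $\Phi(\xi)=\sqrt{1-\|\xi\|^2}\bigoplus_{j\ge0}\xi^{\otimes j}$ and $\Gamma_0=\Phi\circ\phi_o^{-1}$. Summing a geometric series gives
$$\langle\Phi(\xi),\Phi(\xi')\rangle=1/[\phi_x(\xi),\phi_x(\xi')]\quad\text{for every }x.$$
Hence $\Gamma_0\circ\phi_x=U_x\Phi$ for a linear isometry $U_x$, and
$$\|\Gamma_0(x)-\Gamma_0(x')\|^2=2-2/\cosh\mathrm{dist}(x,x').\tag{7}$$
By (7), $\Gamma_0$ preserves the length of tangent vectors, so $\|\mathrm D\Phi(\xi)w\|\ge\|w\|$. On $\|\xi\|\le1/2$, the $i$-th derivative of $\xi^{\otimes j}$ has norm at most $j^i2^{i-j}$. So the derivatives of $\Phi$ up to order $5$ are bounded there by an absolute constant.

*Step 2: dimension reduction.* Let $\iota$ be a small absolute constant, fixed in Step 3. Since $\mathrm{dist}(x,x')\le\|\vec x-\vec x'\|$, the ball $\mathcal B_{R+2}$ has an $\iota$-net $\mathcal X$ with $\ln|\mathcal X|\le CmR$. Define
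$$V=\{U_x\mathrm D^i\Phi(\xi)[w_1,\dots,w_i]:\ x\in\mathcal X,\ \|\xi\|\le\tfrac12,\ \|w_j\|\le1,\ 0\le i\le4\}.$$
This compact set contains $0$ and has diameter at most $C$. It is a union of $5|\mathcal X|$ images of $O(1)$-bounded subsets of $\mathbb R^{5m}$ under $C$-Lipschitz maps. Its metric entropy at scale $s$ is therefore at most $CmR+Cm\ln(C/s)$.

For a bounded symmetric set $W$ and a standard Gaussian matrix $G$ with $k$ rows, the matrix deviation inequality and Dudley's bound [23, Thms. 9.1.1 and 8.1.3] give
$$\mathbb E\sup_{y\in W}\Big|\frac{\|Gy\|}{\sqrt k}-\|y\|\Big|\le\frac C{\sqrt k}\int_0^\infty\sqrt{\ln N(W,s)}\,ds,$$
where $N(W,s)$ is the covering number. Apply this to $V-V$, after a finite-rank orthogonal projection that moves its points by at most $\iota/2$. For $k\ge CmR$, we obtain a linear map into $\mathbb R^k$ that changes every norm in $V-V$ by at most $\iota$.

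Let $\Gamma$ be the composition of this map with $\Gamma_0$, and let $\Gamma_x=\Gamma\circ\phi_x$. For $x\in\mathcal X$ and $\|\xi\|\le1/2$, we have $\|\mathrm D\Gamma_x(\xi)w\|\ge\|w\|/2$. The derivatives of $\Gamma_x$ up to order $4$ are bounded there by a constant $C_1$ independent of $\iota$. By (7), two points of $\mathcal B_{R+2}$ whose images are within $2\iota$ are at distance at most $4\iota$.

*Step 3: projection.* Let $\Omega$ be the open $\iota$-neighborhood of $\Gamma(\mathcal B_{R+1})$. Suppose $\|\theta-\Gamma(x')\|<\iota$ with $x'\in\mathcal B_{R+1}$, and take $x\in\mathcal X$ within $\iota$ of $x'$. Every minimizer of $\|\theta-\Gamma(\cdot)\|$ over $\mathcal B_{R+2}$ is then interior and lies within $5\iota$ of $x$.

On $\|\xi\|\le6\iota$, the Hessian of $\frac12\|\theta-\Gamma_x(\xi)\|^2$ satisfies
$$M=\mathrm D\Gamma_x^{\mathsf T}\mathrm D\Gamma_x+\langle\Gamma_x-\theta,\mathrm D^2\Gamma_x\rangle\succeq\big(\tfrac14-C_1(1+7C_1)\iota\big)I\succeq\tfrac18I$$
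once $\iota$ is small. So the minimizer $P(\theta)=\phi_x(\xi(\theta))$ is unique. By the implicit function theorem it is smooth, with $\mathrm D\xi=M^{-1}\mathrm D\Gamma_x^{\mathsf T}$. Differentiating this formula twice more bounds the first three derivatives of $\xi$ by absolute constants.

Fix a smooth non-increasing function $\chi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. On $\Omega$, set
$$\chi(\theta)=\chi_0\big(4\|\theta-\Gamma(P(\theta))\|^2/\iota^2\big).$$
Elsewhere set $\chi=0$ and $P=o$. Let $\theta_1=\Gamma(o)$.

The function $\mathcal Eh$ vanishes outside the closed $\iota/2$-neighborhood of $\Gamma(\mathcal B_R)$, a compact subset of $\Omega$. So it is smooth, and the chain rule gives the derivative bounds. Finally, $\nabla\chi$ is parallel to $\theta-\Gamma(P(\theta))$, which is orthogonal to the range of $\mathrm D\Gamma_x$. The vector $\nabla(h\circ P)=\mathrm D\Gamma_xM^{-1}\nabla(h\circ\phi_x)$ lies in that range and has norm at least $c\|\nabla h\|$. This proves the last claim. ∎

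**The instance.** Let $n=\lfloor c_1k/\ln k\rfloor$, and set
$$m=10^5n,\qquad Q=40\sqrt{2mn},\qquad\ell_*=\ln Q,\qquad\eta=\frac1{100(\ell_*+1)},\qquad R=\ell_*+3 .$$
Choose $c_1$ small enough that Lemma 5 applies, and $k$ large enough that $n\ge10^4$.

The MDPs are indexed by $\mu\in\mathbb R^m$. A state is a triple $s=(y,\omega,\varphi)$ of independent variables, with $y\sim\mathcal N(\mu,I/m)$, $\omega\sim\mathcal N(0,I/m)$ and $\varphi$ uniform on $[0,2\pi)$. The actions are $0$ and $1$, and the reward equals the action.

With $\hat y=y\mathbf 1\{\|y\|\le3\}$, define a function on $\mathbb H$ by
$$\begin{aligned}h_s={}&\chi_0(\ell-\ell_*)\big(\tfrac12\|v\|^2-2\langle v,\hat y\rangle-\eta\ell-4\big)\\&+\mathbf 1\{\|\omega\|\le4\}\,\chi_0(\ell_*-\ell)\,\chi_0(\ell-\ell_*-1)\cos\big(Q\langle\omega,v\rangle+\varphi\big).\end{aligned}\tag{8}$$
It is supported in $\mathcal B_R$. To bound its derivatives, note that
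$$v(\phi_x(\xi))-v(x)=\frac{\vec\xi-\xi_0v(x)}{x_0+\xi_0},\qquad \ell(\phi_x(\xi))-\ell(x)=\ln\frac{1+\xi_0/x_0}{\sqrt{1-\|\xi\|^2}} .$$
Tangency means $\xi_0=\langle v(x),\vec\xi\rangle$, which gives $|\xi_0|\le x_0\|\xi\|$ and $\|\vec\xi-\xi_0v(x)\|\le\|\xi\|$. So on $\|\xi\|\le1/2$, the derivatives of orders $1$ to $3$ are at most $C$ for $\ell$ and at most $C/x_0$ for $v$. If this part of the chart meets the support of the second term of (8), then $x_0\ge cQ$. Hence $\|h_s\|_{C^3}\le C$ for every $s$.

The policy is
$$\pi_\theta(1|s)=\tfrac12-\alpha\,\mathcal Eh_s(\theta),$$
where $\alpha$ is a small absolute constant and coordinates beyond the first $k$ are ignored. By Lemma 5, we can choose $\alpha$ so that all action probabilities lie in $[1/4,3/4]$ and Assumption 1 holds with $2\beta\le1$. This gives items 1 and 2 of Theorem 2.

**Lemma 6.** *Let $\|\mu\|\in[0.9,1.1]$, $\epsilon\le c\eta^2$ and $\rho\le\alpha/7$. If $\theta,\theta'$ form an $(\epsilon,\rho)$-consensus, then $v=v(P(\theta))$ and $v'=v(P(\theta'))$ satisfy*
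$$\langle v,\mu\rangle\ge0.23,\qquad\langle v',\mu\rangle\ge0.23,\qquad\|v-v'\|\le\frac1{40\sqrt n}.$$

*Proof.* Let $u=2\mathbb E\hat y$. Gaussian tails give $\|u-2\mu\|\le0.01$, so $1.79\le\|u\|\le2.21$. The cosine in (8) has mean zero. Hence $J=-\frac12+\alpha\mathcal E\bar h$, where
$$\bar h=\chi_0(\ell-\ell_*)(f-4),\qquad f=\tfrac12\|v\|^2-\langle v,u\rangle-\eta\ell .$$
We have $\bar h(o)=-4$, and $-8\le f-4\le0$ wherever the cutoff is nonzero. So at $x=P(\theta)$, the condition $J(\theta)\le J(\theta_1)$ gives $f\le0$ and
$$\chi(\theta)\ge\tfrac12,\qquad\ell<\ell_*+1,\qquad\langle v,u\rangle\ge\tfrac12\|v\|^2-0.01.\tag{9}$$
By Lemma 5 and stationarity, $\|\nabla\bar h(x)\|\le\eta/4$ if $c$ is small.

We claim that $\ell(x)\ge\ell_*$. Otherwise $\bar h=f-4$ near $x$. Let $u_\parallel$ be the scalar component of $u$ along $v$, and $u_\perp$ the orthogonal remainder. At $v=0$, choose any direction. In polar coordinates with radius $t$, we have $x_0=\cosh t$ and $\|v\|=\tanh t$, and angles are scaled by $\sinh t$. So $\nabla f$ has
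$$\text{radial component }\ \frac{\|v\|-u_\parallel}{x_0^2}-\eta\|v\|,\qquad\text{angular norm }\ \frac{\|u_\perp\|}{x_0}.$$
It follows that $\eta/4\ge\|v-u\|/x_0^2-\eta\ge0.79/x_0^2-\eta$. Thus $\|v\|^2=1-x_0^{-2}\ge0.99$, and (9) gives $u_\parallel>0$.

The radial component now forces $(\|v\|-u_\parallel)/x_0^2\ge\eta/2$. So $u_\parallel<1$ and $x_0^{-2}\ge\eta/2$. Then $\|u_\perp\|\ge1$, and the angular norm is at least $\sqrt{\eta/2}>\eta/4$. This contradiction proves the claim.

The claim gives $\|v\|^2\ge1-Q^{-2}\ge0.99$, so (9) yields $\langle v,\mu\rangle\ge0.23$. It also shows that both cutoffs multiplying the cosine equal $1$. The same statements hold for $\theta'$.

Fix $y$, and fix $\omega$ with $\|\omega\|\le4$. As a function of $\varphi$, the difference $\pi_\theta(1|s)-\pi_{\theta'}(1|s)$ is a constant plus a sinusoid. By (9), the amplitude of the sinusoid is
$$\alpha\big|\chi(\theta)e^{iQ\langle\omega,v\rangle}-\chi(\theta')e^{iQ\langle\omega,v'\rangle}\big|\ge\alpha\big|\sin\big(Q\langle\omega,v-v'\rangle/2\big)\big| .$$
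The mean absolute value of such a function is at least $2/\pi$ times the amplitude. Using $|\sin|\ge\sin^2$ and $\Pr[\|\omega\|>4]\le1/16$, we obtain
$$\mathrm{TV}(p_\theta,p_{\theta'})\ge\frac{2\alpha}\pi\Big(\frac{1-e^{-Q^2\|v-v'\|^2/(2m)}}2-\frac1{16}\Big).$$
If $\|v-v'\|>1/(40\sqrt n)$, the exponent is below $-1$ and the right side exceeds $\alpha/7$. ∎

It remains to show that independent samples cannot produce such a pair.

**Lemma 7.** *Let $\mu\sim\mathcal N(0,I/m)$. Given $\mu$, let $X,X'$ be independent with law $\mathcal N(\mu,I/(mn))$. For any measurable functions $v=v(X)$ and $v'=v'(X')$ with values in the unit ball,*
$$\Pr\Big[\Big\langle\frac{v+v'}2,X\Big\rangle\ge\frac15\ \text{ and }\ \|v-v'\|\le\frac1{40\sqrt n}\Big]\le4e^{-m/(10^4n)} .$$

*Proof.* Let $\gamma_v$ be the density of $\mathcal N(v,I/m)$. For $\|w\|\le3$, put
$$F_w(X)=\mathbf 1\{\langle w,X\rangle\ge\tfrac15\}\sqrt{\gamma_{v(X)}(w)},\qquad G_w(X')=\sqrt{\gamma_{v'(X')}(w)} .$$
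We have $\sqrt{\gamma_v\gamma_{v'}}=e^{-m\|v-v'\|^2/8}\gamma_{(v+v')/2}$. On the event in question, a draw $w$ from $\gamma_{(v+v')/2}$ satisfies $\langle w,X\rangle\ge1/5$ with probability at least $1/2$. It satisfies $\|w\|>3$ with probability at most $1/4$. Hence, on that event,
$$\int_{\|w\|\le3}F_wG_w\,dw\ge\tfrac14e^{-m/(12800n)}.\tag{10}$$

The vectors $X,X'$ are Gaussian with correlation $\varrho=n/(n+1)$ and covariance at most $2I/m$. Gaussian hypercontractivity [24, Sec. 11.1] states that $\mathbb E[F(X)G(X')]\le\|F\|_{1+\varrho}\|G\|_{1+\varrho}$. The function $F_w$ is nonzero with probability at most $e^{-m/900}$, and $\frac1{1+\varrho}-\frac12\ge\frac1{6n}$. Hölder's inequality then gives
$$\mathbb E[F_wG_w]\le e^{-m/(5400n)}\|F_w\|_2\|G_w\|_2 .$$
By Cauchy–Schwarz, $\int\|F_w\|_2\|G_w\|_2\,dw\le1$. Comparing with (10) finishes the proof, since $\frac1{5400}-\frac1{12800}>10^{-4}$. ∎

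***Proof of Theorem 2.*** Draw $\mu\sim\mathcal N(0,I/m)$ and give each agent all $n$ of its states in advance. Let $X,X'$ be the two sample means of $y$. Condition on the seed, all private randomness, all $\omega$ and $\varphi$, and the deviations of the $y$'s from their sample means. These variables are independent of $(\mu,X,X')$. The reward function is known, so the two outputs are now functions of $X$ and of $X'$, respectively.

Except with probability $0.002$, we have $\|\mu\|\in[0.9,1.1]$ and $\|X-\mu\|\le2/\sqrt n\le0.02$. In that case, by Lemma 6, consensus implies the event of Lemma 7. Averaged over $\mu$, consensus therefore has probability at most $0.002+4e^{-10}<0.01$, and some $\mu$ attains this bound. Since $\eta\ge c/\ln k$, item 3 follows. ∎

***Proof of Corollary 1.*** In case 1, $-r\nabla^2\psi\succeq0$. So $\nabla^2J\succeq-\mathbb E[r\nabla\psi\nabla\psi^{\mathsf T}]$, and this expectation is positive semidefinite with trace at most $1$. Hence $k(\lambda)\le1/\lambda$. In case 2, $Y$ has Schatten $q$-norm at most $1$, so $k(\lambda)\le\lambda^{-q}$. Theorem 1 gives both upper bounds.

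For the lower bound in case 2, take the class of Theorem 2 with $d=k$, and replace $\pi_\theta$ by $\pi_{\theta/k^{1/(2q)}}$. Hessians shrink by a factor $k^{1/q}$, so the Schatten bound holds. Squared gradients shrink by the same factor. Theorem 2 therefore applies whenever $\epsilon k^{1/q}\le c/\ln^2k$, which allows $k=\epsilon^{-q}/\mathrm{polylog}(1/\epsilon)$. For case 3, take $d=k=\lfloor e^{\sqrt{c/\epsilon}}\rfloor$. ∎

## VI. Conclusion

Agents in a common MDP can keep their data distributions together without exchanging a message. Up to logarithms and powers of the accuracy, the worst-case interaction cost of doing so is the number of unstable directions of the objective. Spatial non-stationarity can thus be removed at polynomial cost for log-linear policies, but not under the smoothness assumptions of [1] alone.

These results are theoretical. We report no experiments, and `VSPO` gains no speedup from additional agents. It remains open to find the optimal power of $\epsilon$, to decide whether the Lipschitz Hessian and the factors of $\ln d$ are needed, and to make the polynomial-time variant linear in $k$.
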